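# Reconstructing Training Data from Model Gradient, Without the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for recovering a training batch from a gradient usually assume that the attacker knows the weights of the network. We ask what happens when the weights are secret. For a randomly initialized ReLU network with at least two hidden layers, we give a polynomial-time attack that reads only the gradient. It recovers linearly independent inputs exactly, up to sign, at a width that is nearly quadratic in the batch size and independent of the dimension. At polynomial width it also recovers batches far larger than the dimension, to any prescribed accuracy. For two-layer networks with positive residuals, a convex program recovers arbitrary batches. Secrecy does help in combination with noise: we exhibit noisy gradients for which hiding the weights raises the width needed by any attack from polynomial to exponential.

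## 1 Introduction

Wang, Lee and Lei (2023) proved that one gradient, taken at random weights, reveals the batch on which it was computed. Their attack multiplies the gradient of each neuron by a Hermite polynomial of that neuron's weights. It therefore reads both messages of a federated round, the model and the update. An eavesdropper on the uplink, or an aggregator that only adds updates, sees just the update. This suggests two questions.

**Question 1:** *Does the attacker need the weights?*

Without them one cannot form the Hermite tensors, evaluate a gradient-matching loss, or run a candidate input through the network. The unknowns also outnumber the equations, since each gradient entry comes with an unknown weight. We show that the batch can nevertheless be recovered in polynomial time.

**Question 2:** *Can secret weights ever protect the data?*

Wang et al. observe that Gaussian noise of constant size barely affects their attack. We show that noise can be exponentially more effective once the weights are hidden.

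For batch size $B$, dimension $d$ and width $m$, our contributions are as follows.

- For deep ReLU networks, width $\tilde O(B^2)$ suffices at fixed depth and separation to recover the direction of every hidden representation exactly. Linearly independent inputs are then recovered exactly. If only every *three* inputs are independent, the error is $\tilde O(B^5/\sqrt m)$, with no restriction on $B$ in terms of $d$. The attacker knows no weights, labels or loss function, nor the batch size.
- For two-layer networks with positive, comparable residuals, width $\tilde O(B^2d/\varepsilon^4)$ suffices to recover any batch to accuracy $\varepsilon$.
- We construct two batches whose noisy gradients can be distinguished at width $\tilde O(B^6)$ with the weights, but only at width $\Omega(2^B)$ without them.

The guarantee of Wang et al. covers more activations. It requires the weights, independent inputs and $B\le\tilde O(d^{1/4})$, and its error scales as $\sqrt{d/m}$.

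## 2 Related Work

**Attacks that use the weights.** Gradient matching (Zhu et al., 2019) differentiates through the model. Liu et al. (2024) analyze the tensor attack under several defenses. SPEAR (Dimitrov et al., 2024) recovers independent inputs exactly in time exponential in $B$. SPEAR++ (Bakarsky et al., 2025) accelerates it empirically by dictionary learning. Both use the weights to select among candidates. The peeling attack of Shariati and Alambardar Meybodi (2026) uses them to subtract recovered samples. We borrow from SPEAR the observation that the zeros of a backpropagated signal determine it within the column space of the gradient.

**Attacks that do not.** A neuron activated by a single sample exposes that sample (Phong et al., 2018). Kariyappa et al. (2023) unmix batches heuristically by independent component analysis, and GIT (2025) trains an inverter on auxiliary data. Li et al. (2024) apply hidden-subset-sum algorithms, assuming that the backpropagated signals are binary. We know of no earlier polynomial-time guarantee for whole batches in a deep network with secret weights.

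**Binary factorization.** A product of a binary matrix and a real matrix can often be factored using the identity $s^2=s$ (van der Veen, 1997; Kueng and Tropp, 2019). Here each row is also multiplied by an unknown output weight, which destroys that identity. We replace it with an eigenvector equation. The resulting algebra is the permutation-invariant algebra studied by Harada (1984).

## 3 Preliminaries

**Notation.** We write $\circ$ for the entrywise product and $\sigma(t)=\max(t,0)$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors. Inputs are unit vectors. Let $\pi_k$ be the least value of $\|\sum_i v_ix_i\|$ over unit vectors $v$ with at most $k$ nonzero entries. Then $\pi_2^2=1-\max_{i\ne k}|x_i\cdot x_k|$, and $\pi_B$ is the parameter $\pi_{\min}$ of Wang et al.

**Setup.** The network has $L$ hidden layers of width $m$, so $L=1$ is the two-layer case. On inputs $x_1,\dots,x_B\in\mathbb R^d$, with $B\ge2$, it computes
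$$h_i^0=x_i,\qquad z_i^l=W_lh_i^{l-1},\qquad h_i^l=\sigma(z_i^l),\qquad f(x_i)=a\cdot h_i^L .$$
The loss is any function of the outputs and labels. Its derivative in $f(x_i)$ is the *residual* $r_i$. Put $s_i^l=\mathbf 1\{z_i^l>0\}$. The gradient with respect to $W_l$ is
$$G_l=\sum_{i=1}^B r_i\,\psi_i^l\,(h_i^{l-1})^\top,\qquad \psi_i^L=a\circ s_i^L,\qquad \psi_i^l=s_i^l\circ W_{l+1}^\top\psi_i^{l+1}. \tag{3.1}$$

The attacker receives $G_1,\dots,G_L$ and nothing else. Running times count exact arithmetic operations and eigendecompositions. Inputs are recovered up to order and sign. For nonnegative data such as images, the sign is evident.

## 4 Method

### 4.1 Two-layer Neural Networks

**Independent inputs.** Put $b_i=r_ix_i$. Row $j$ of $G_1$ is
$$\gamma_j=a_j\sum_{i=1}^B t_{ji}b_i, \tag{4.1}$$
where the *pattern* $t_j\in\{0,1\}^B$ records which samples activate neuron $j$.

In the unknown basis $b_1,\dots,b_B$, every row satisfies $\gamma_j\circ\gamma_j=a_j\gamma_j$. All rows are thus eigenvectors of one quadratic map $\mu$. The condition $\mu(\gamma_j)\wedge\gamma_j=0$, meaning that all $2\times2$ minors vanish, is linear in $\mu$ and does not involve $a_j$.

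> **Algorithm 1: Factorization with unknown row scalings**
>
> 1. Let $V=\operatorname{span}\{\gamma_j\}$ and $B=\dim V$.
> 2. Solve for a nonzero homogeneous quadratic map $\mu:V\to V$ with $\operatorname{div}\mu=0$ and $\mu(\gamma_j)\wedge\gamma_j=0$ for all $j$.
> 3. Let $N_v$ be half the Jacobian of $\mu$ at $v$. For a Gaussian $v\in V$, diagonalize the following operator on $\mathbb R\oplus V$:
> $$A_v(t,v')=\Big(\frac{\operatorname{tr}(N_vN_{v'})}{B-1},\ tv+N_vv'\Big).$$
> 4. Scale each eigenvector to the form $(\frac1{B+1},\hat b)$ and output the vectors $\hat b$.

Up to a common scalar, the output consists of $b_1,\dots,b_B$ and one extra vector, $b_0=-\sum_{i\ge1} b_i$.

**Arbitrary inputs.** Suppose that $a_j=1/m$ and that the residuals are positive, which Wang et al. arrange through an output bias in their Remark 1. For a nonnegative measure $\nu$ on the unit sphere, of mass $|\nu|$, let
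$$g_\nu(w)=\int\sigma(w\cdot x)\,d\nu(x).$$
With $\nu^*=\sum_ir_i\delta_{x_i}$ and $w_j$ the rows of $W_1$, we have $m\gamma_j=\nabla g_{\nu^*}(w_j)$.

The gradient of a convex function is determined by its distribution at a Gaussian point (Brenier, 1991). This suggests that the $w_j$ are dispensable. We solve the convex program
$$\hat\nu\in\arg\min\big\{|\nu|:\ g_\nu(w)\ge m\gamma_j\cdot w\ \text{ for all } w\in\mathbb R^d,\ j\le m\big\}. \tag{4.2}$$
Geometrically, it finds the zonoid $\int[0,x]\,d\nu$ of least mean width that contains every $m\gamma_j$. We then locate the inputs as the peaks of
$$\Phi_{\hat\nu}(u)=-\sqrt{2\pi}\,\omega^2\,\mathbb E_{w\sim\mathcal N(0,I)}\big[g_{\hat\nu}(w)\cos(\omega\,u\cdot w)\big] \tag{4.3}$$
for a large frequency $\omega$.

### 4.2 Deep Neural Networks

The rows of $G_L$ have the form (4.1) with $b_i=r_ih_i^{L-1}$. Hidden representations are independent even when the inputs are not, so Algorithm 1 applies.

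To move down a layer, note that $\psi_i^l$ vanishes wherever $h_i^l$ does. Thus $h_i^l$ identifies the left factor $\psi_i^l$ of $G_l$, and the left factors identify the right factors $h_i^{l-1}$.

For dependent inputs this descent stops at $G_1$, whose rank is less than $B$. By then we know every first-layer pattern $t_j$. After a projection, row $j$ of $G_1$ is close to a centered Gaussian vector with covariance $\sum_{k,n}t_{jk}t_{jn}K_{kn}x_kx_n^\top$, for some matrix $K$. Regressing the outer products of the rows on the patterns isolates $x_ix_i^\top$.

> **Algorithm 2: Gradient inversion without weights**
>
> 1. Run Algorithm 1 on the rows of $G_L$, and write each row as a combination of the outputs. A row *separates* two outputs if their coefficients differ. Score each output by the least number of rows separating it from another output. Discard the highest-scoring output and call the others $\hat h_i^{L-1}$.
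> 2. For $l=L-1,\dots,1$, while $\operatorname{rank}G_l=B$: for each $i$, choose a nonzero $\hat\psi_i$ in the column space of $G_l$ that vanishes wherever $\hat h_i^l$ does. Then solve $G_l=\sum_i\hat\psi_i(\hat h_i^{l-1})^\top$.
> 3. If $\operatorname{rank}G_1=B$, output $\hat x_i=\hat h_i^0/\|\hat h_i^0\|$.
> 4. Otherwise, read $s_i^1$ and the patterns $t_j$ from the supports of the $\hat h_i^1$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{s_i^1\circ\hat h_k^1\}_{i,k}$, and let $\bar\gamma_j$ be the rows of $(I-\Pi)G_1$. For each $i$, take the least-norm $\alpha\in\mathbb R^m$ with
> $$\textstyle\sum_j\alpha_jt_{jk}t_{jn}=\mathbf 1\{k=n=i\}\quad\text{for all }k,n,$$
> or $\alpha=0$ if there is none. Output a top unit eigenvector $\hat x_i$ of $M_i=\sum_j\alpha_j\bar\gamma_j\bar\gamma_j^\top$.

## 5 Theoretical Analysis

**Assumption 5.1.**

- **Data:** the inputs are fixed unit vectors with $\pi_2>0$, and the residuals are nonzero.
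- **Weights:** the entries of $W_1,\dots,W_L$ are independent $\mathcal N(0,2/m)$. The vector $a$ is fixed, has no zero entry, and satisfies $\|a\|_\infty\le m^{-1/4}\|a\|$.

The condition on $a$ holds for $a_j=1/m$, and with high probability for an independent Gaussian $a$. For $\delta\in(0,1)$, put
$$\eta=\min\Big\{\pi_2,\frac1{4L}\Big\},\qquad \Lambda=\log\frac{B}{\eta\delta},\qquad \kappa=\frac{\max_i|r_i|}{\min_i|r_i|}.$$

**Theorem 5.1 (Main theorem).** *Suppose Assumption 5.1 holds, $L\ge2$, and $m\ge CB^2\eta^{-6}\Lambda^4$. With probability at least $1-\delta$, Algorithm 2 runs in time $\operatorname{poly}(m,d,L)$ and, after a reordering of the batch, the following hold.*

*(a) Each $\hat h_i^l$ with $1\le l\le L-1$ is a nonzero multiple of $h_i^l$.*

*(b) If the inputs are linearly independent, then $\hat x_i=\pm x_i$ for all $i$.*

*(c) If $\pi_3>0$, then for all $i$,*
$$\min_\pm\|\hat x_i\pm x_i\|\le\frac{CL\kappa^2B^5\Lambda}{\sqrt{\pi_3^3\,m}} .$$

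**Remark 1.** No bound involves $d$ or $\pi_B$. For $d\ge3$, the condition $\pi_3>0$ holds for any number of inputs in general position. We have not optimized the exponent of $B$ in (c).

The next two results concern the model of Wang et al.: $L=1$, $a_j=1/m$ and independent $w_j\sim\mathcal N(0,I_d)$.

**Theorem 5.2 (Two layers).** *Let $\beta,\varepsilon\in(0,1]$ and $\omega^2=C\varepsilon^{-2}\log(2/(\beta\varepsilon))$, and suppose $m\ge C\beta^{-2}\omega^4(d+\log(1/\delta))$. With probability at least $1-\delta$, the following holds for every batch with $\min_ir_i\ge\beta\sum_ir_i>0$. The set*
$$\{u:\ \|u\|=1,\ \Phi_{\hat\nu}(u)\ge\beta|\hat\nu|/2\}$$
*contains every $\pm x_i$, and each of its points is within $\varepsilon$ of some $\pm x_i$.*

This is a statistical guarantee. We do not claim that (4.2) can be solved in polynomial time.

**Theorem 5.3 (Secrecy with noise).** *For each $B\ge3$ there are two batches in $\mathbb R^3$, with all labels $-1$, such that $\|x\pm x'\|\ge1/B$ for all $x$ in the first and $x'$ in the second, and the following holds. Let $\mathcal L$ be the average hinge loss. Release $(\nabla_{a_j}\mathcal L,\ m\nabla_{w_j}\mathcal L)$ for all $j$, with independent $\mathcal N(0,\tau^2)$ noise on each entry, where $\tau^2\ge11/B$.*

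*(a) With the weights, a polynomial-time test identifies the batch with probability $0.99$ once $m\ge C(1+\tau^2)B^6\log^2B$.*

*(b) Without the weights, the two observations are within total variation distance $m2^{1-B}$.*

### 5.1 Proof Sketch

Theorem 5.1 follows from four propositions, proved in Appendix A. Call patterns $t_1,\dots,t_m$ *rich* if, for all $i\ne k$ and all quadratic forms $p,q$, the cubic $v_kp(v)-v_iq(v)$ vanishes on $\{0,1\}^B$ whenever it vanishes at every $t_j$.

**Proposition 5.4 (Factorization).**

*(i) Rich patterns span $\mathbb R^B$. If the patterns in (4.1) are rich, the $b_i$ are independent and all $a_j\ne0$, then Algorithm 1 almost surely outputs $b_0,\dots,b_B$ up to order and a common nonzero scalar.*

*(ii) Let $t_j=\mathbf 1\{z_j>0\}$ for independent $z_j\sim\mathcal N(0,\Sigma)$, where $\Sigma\succeq\lambda I$ has unit diagonal. If $m\ge C\lambda^{-3/2}(B^2+\log(1/\delta))$, the patterns are rich with probability at least $1-\delta/4$.*

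The other three propositions use the hypotheses of Theorem 5.1. Let $\Sigma_l$ be the Gram matrix of the vectors $h_i^l/\|h_i^l\|$.

**Proposition 5.5 (Random networks).** *With probability at least $1-\delta/4$, for all $1\le l\le L$ and $i\ne k$:*

*(i) $\Sigma_l\succeq c\eta^3\Lambda^{-3/2}I$.*

*(ii) At least $2B$ neurons of layer $l$ are active on $x_k$ and inactive on $x_i$.*

*(iii) $\|s_i^L-s_k^L\|_1<(\frac12-\frac{\eta^3}{200})m<\|s_i^L\|_1$.*

*(iv) $\|a\|^2/8\le\|\psi_i^2\|^2\le9L\|a\|^2$.*

**Proposition 5.6 (Descent).** *Almost surely on the event that Proposition 5.5 holds and the layer-$L$ patterns are rich, the following is true for $1\le l<L$. The vectors $\psi_1^l,\dots,\psi_B^l$ are independent, and the only vectors in their span that vanish wherever $h_i^l$ does are the multiples of $\psi_i^l$.*

**Proposition 5.7 (Regression).** *Suppose $\pi_3>0$, and run Step 4 of Algorithm 2 on nonzero multiples of the $h_i^1$. With probability at least $1-\delta/2$, its output satisfies Theorem 5.1(c).*

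**Proof of Theorem 5.1.** Condition on the first $L-1$ layers. By Propositions 5.5(i) and 5.4, the top patterns are rich and Algorithm 1 returns $b_0,\dots,b_B$ up to scale, where $b_i=r_ih_i^{L-1}$.

The only linear relation among these vectors is that they sum to zero. The coefficients of row $j$ are therefore proportional to $(0,t_{j1},\dots,t_{jB})$, up to an additive constant. Hence $\|s_i^L\|_1$ rows separate $b_0$ from $b_i$, and $\|s_i^L-s_k^L\|_1$ rows separate $b_i$ from $b_k$. By Proposition 5.5(iii), Step 1 discards $b_0$.

Whenever the $h_i^{l-1}$ are independent, (3.1) shows that the column space of $G_l$ is $\operatorname{span}\{\psi_i^l\}$. By Proposition 5.6, Step 2 then finds multiples of the $\psi_i^l$, and hence of the $h_i^{l-1}$. Independence holds for $l\ge2$ by Proposition 5.5(i), and for $l=1$ in case (b). If the inputs are dependent, then $\operatorname{rank}G_1<B$ and Proposition 5.7 applies. The failure probabilities sum to at most $\delta$, and every step is linear algebra of polynomial size. ∎

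## 6 Conclusion and More Discussions

### 6.1 Discussions

**On the role of depth.** Depth neither helps nor hurts the attack of Wang et al. In ours, the second hidden layer removes the need for independent inputs. Its gradient exposes the first-layer patterns, and these take the place of the missing weights.

**On the labels.** Step 1 returns the vectors $r_ih_i^{L-1}$ up to one common scalar, and $h_i^{L-1}\ge0$. For the logistic loss, this reveals all binary labels up to a global flip.

**On what secrecy provides.** An attacker with the weights can correlate the gradient with functions of them, so that noise averages out. An attacker without them must deconvolve the distribution of the rows. Theorem 5.3 shows that this can be exponentially more expensive.

### 6.2 Future Work

Our attacks assume exact gradients, ReLU activations and a scalar output. Theorem 5.3 concerns one symmetric pair of batches and is not a privacy guarantee for general data. It remains open how much noise Algorithm 2 tolerates, whether the rate in Theorem 5.1(c) is optimal, and whether Theorem 5.2 extends to residuals of both signs.

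## References

- Bakarsky, Dimitrov, Baader, Vechev (2025). SPEAR++. arXiv:2510.24200.
- Bandeira, Niles-Weed, Rigollet (2020). Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.*
- Brenier (1991). Polar factorization and monotone rearrangement of vector-valued functions. *CPAM*.
- Cho, Saul (2009). Kernel methods for deep learning. *NeurIPS*.
- Dimitrov, Baader, Müller, Vechev (2024). SPEAR. arXiv:2403.03945.
- GIT (2025). Gradient Inversion Transcript. arXiv:2505.20026.
- Harada (1984). On a commutative nonassociative algebra associated with a doubly transitive group. *J. Algebra*.
- Janson (1997). *Gaussian Hilbert Spaces*.
- Kariyappa et al. (2023). Cocktail party attack. *ICML*.
- Kueng, Tropp (2019). Binary component decomposition, Part II. arXiv:1907.13602.
- Li et al. (2024). Perfect gradient inversion in federated learning. arXiv:2409.14260.
- Liu, Wang, Chen, Lei (2024). Data reconstruction attacks and defenses. arXiv:2402.09478.
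- Oymak, Soltanolkotabi (2020). Toward moderate overparameterization. *IEEE JSAIT*.
- Phong et al. (2018). Privacy-preserving deep learning via additively homomorphic encryption. *IEEE TIFS*.
- Shariati, Alambardar Meybodi (2026). Cascading gradient inversion via LT-code inspired peeling. arXiv:2609.09659.
- Šidák (1967). Rectangular confidence regions for the means of multivariate normal distributions. *JASA*.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *FoCM*.
- van der Veen (1997). Analytical method for blind binary signal separation. *IEEE Trans. Signal Process.*
- Wang, Lee, Lei (2023). Reconstructing training data from model gradient, provably. arXiv:2212.03714.
- Yu, Wang, Samworth (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*.
- Zhu, Liu, Han (2019). Deep leakage from gradients. *NeurIPS*.

## Appendix A: Proofs

Besides standard scalar concentration and Rademacher inequalities, we use four facts.

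**Fact A.1** (Tropp, 2012). Let $Y_j$ be independent positive semidefinite $n\times n$ matrices with $\|Y_j\|\le R$ and $\sum_j\mathbb EY_j\succeq\lambda I$. Then $\sum_jY_j\succeq\lambda I/2$ except with probability $ne^{-\lambda/(8R)}$.

**Fact A.2** (Šidák, 1967). A centered Gaussian vector satisfies $\mathbb P(|z_i|\le t\text{ for all } i)\ge\prod_i\mathbb P(|z_i|\le t)$.

**Fact A.3** (hypercontractivity; Janson, 1997). A vector-valued polynomial $Y$ of degree at most two in Gaussian variables satisfies $\|Y\|_{L^p}\le(p-1)\|Y\|_{L^2}$ for $p\ge2$. By Hölder's and Markov's inequalities, $\mathbb P(\|Y\|>Cp\,\mathbb E\|Y\|)\le e^{-p}$.

**Fact A.4** (Yu et al., 2015). Let $M$ be symmetric, $\|x\|=1$ and $K>0$. A top unit eigenvector $\hat x$ of $M$ satisfies $\min_\pm\|\hat x\pm x\|\le2^{3/2}\|M-Kxx^\top\|/K$.

### A.1 Factorization

*Proof of Proposition 5.4(i).* If a linear form $\ell$ vanishes at all patterns, so does $v_k\ell(v)^2$. Richness gives $\ell(e_k)=0$ for every $k$. Hence the patterns span $\mathbb R^B$, and $b_1,\dots,b_B$ is a basis of $V$. We work in this basis.

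**The solutions of the linear system.** Suppose $\mu(\gamma_j)\wedge\gamma_j=0$ for all $j$. By homogeneity, $v_k\mu_i(v)-v_i\mu_k(v)$ vanishes at every $t_j$, and therefore on the cube. So $\mu(v)$ is a multiple of $v$ for every $v\in\{0,1\}^B$.

Write $\mu(e_i)=\theta_ie_i$ and $\mu(e_i+e_k)=\theta_{ik}(e_i+e_k)$. These values determine $\mu$. For distinct $i,k,n$, polarization shows that coordinate $i$ of $\mu(e_i+e_k+e_n)$ is $\theta_{ik}+\theta_{in}-\theta_i$. It equals coordinate $k$, so
$$\theta_{in}-\theta_i=\theta_{kn}-\theta_k.$$
It follows that $\theta_i+\theta_k-\theta_{ik}$ has the same value $\theta$ for all pairs. With $\ell(e_i)=\theta_i-\theta$, we obtain
$$\mu(v)=\theta\,v\circ v+\ell(v)v,$$
since both sides agree at all $e_i$ and $e_i+e_k$. Conversely, every map of this form has all the rows as eigenvectors.

The divergence is $2\theta\sum_iv_i+(B+1)\ell(v)$. Step 2 therefore returns
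$$\mu(v)=\theta\Big(v\circ v-\frac{2\sum_iv_i}{B+1}\,v\Big),\qquad\theta\ne0 .$$

**Diagonalization.** Define $T:\mathbb R^{B+1}\to V$ by $Tu=\theta^{-1}\sum_{i=0}^Bu_ib_i$. Its kernel is spanned by $\mathbf 1$, and $Tu$ has coordinates $(u_i-u_0)/\theta$. If $u$ sums to zero, then
$$\mu_i(Tu)=\theta^{-1}\big((u_i-u_0)^2+2u_0(u_i-u_0)\big)=\theta^{-1}(u_i^2-u_0^2).$$
Thus $\mu(Tu)=T(u\circ u)$, and $N_{Tu}Tu'=T(u\circ u')$ for zero-sum $u,u'$. With $J=I-\mathbf 1\mathbf 1^\top/(B+1)$, it follows that
$$\operatorname{tr}(N_{Tu}N_{Tu'})=\operatorname{tr}\big(\operatorname{diag}(u)J\operatorname{diag}(u')J\big)=\frac{B-1}{B+1}\,u\cdot u'.$$
Under the isomorphism $y\mapsto(\operatorname{mean}(y),Ty)$ from $\mathbb R^{B+1}$ to $\mathbb R\oplus V$, the operator $A_{Tu}$ is therefore $\operatorname{diag}(u)$. For Gaussian $v=Tu$, the entries of $u$ are almost surely distinct. The eigenvectors are then the multiples of $(\frac1{B+1},b_i/\theta)$ for $0\le i\le B$. ∎

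*Proof of Proposition 5.4(ii).* Take a polynomial of degree at most three that is not identically zero on the cube. Let $S$ index a maximal monomial of its multilinear form. However the coordinates outside $S$ are fixed, some assignment to $S$ gives a nonzero value.

Write $z=z'+\sqrt\lambda\,\zeta$, with independent $z'\sim\mathcal N(0,\Sigma-\lambda I)$ and $\zeta\sim\mathcal N(0,I)$. By Fact A.2, with probability at least $c\lambda^{3/2}$ we have $|z_i'|\le\sqrt\lambda$ for all $i\in S$. Given such a $z'$ and the coordinates of $\zeta$ outside $S$, every sign assignment on $S$ has probability at least $\mathbb P(\zeta_1>1)^3$. So the polynomial is nonzero at a random pattern with probability at least $c\lambda^{3/2}$.

Fix $i\ne k$. The functions $v_kp-v_iq$ on the cube form a space of dimension at most $B(B+1)$. Consider its subspace vanishing at $t_1,\dots,t_j$. While this subspace is nonzero, the next pattern lowers its dimension with conditional probability at least $c\lambda^{3/2}$. A binomial tail bound and a union bound over pairs finish the proof. ∎

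### A.2 Concentration Bounds for the Network

*Proof of Proposition 5.5.* We expose the layers in order. At the assumed width, each event below fails with probability at most $e^{-C\Lambda}$. This permits a union bound over pairs and over the $L\le1/\eta$ layers.

Given the earlier layers, $\Sigma_l$ is obtained by normalizing the diagonal of
$$\hat\Sigma=\frac2m\sum_j\sigma(z_j)\sigma(z_j)^\top,\qquad z_j\sim\mathcal N(0,\Sigma_{l-1})\text{ independent}.$$
Also $\|h_i^l\|^2=\hat\Sigma_{ii}\|h_i^{l-1}\|^2$. The mean of $\hat\Sigma$ is $F$ applied entrywise to $\Sigma_{l-1}$, where (Cho and Saul, 2009)
$$F(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad F'(\cos\theta)=1-\frac\theta\pi,\qquad F''(\rho)=\frac1{\pi\sqrt{1-\rho^2}}.$$
By Bernstein's inequality, each entry of $\hat\Sigma$ is within $\epsilon=\eta^3/40$ of its mean. In particular, $\frac12\le\|h_i^l\|^2\le2$.

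**Correlations.** Put $\tau_l=\eta^2(1-2\eta)^l\ge\eta^2/2$. We claim that for $l\ge1$ and $i\ne k$,
$$\eta^3/20\le(\Sigma_l)_{ik}\le1-\tau_l. \tag{A.1}$$
Let $\rho=(\Sigma_{l-1})_{ik}$. Then $|\rho|\le1-\tau_{l-1}$, by induction or by the definition of $\pi_2$.

Convexity gives $1-F(1-t)\ge tF'(1-t)\ge t(1-\sqrt t)$. Since $F$ is increasing,
$$(\Sigma_l)_{ik}\le F(\rho)+3\epsilon\le1-\tau_{l-1}(1-\eta)+\eta\tau_{l-1}=1-\tau_l.$$
For the lower bound, $\arccos\rho\le\pi-\eta$, so $F(\rho)\ge\frac1\pi\int_0^\eta t\sin t\,dt\ge\eta^3/10$. Hence $(\Sigma_l)_{ik}\ge(F(\rho)-\epsilon)/(1+\epsilon)\ge\eta^3/20$.

**Part (i).** We use entrywise powers, as in Oymak and Soltanolkotabi (2020). The formula for $F''$ shows that $F(\rho)=\sum_nf_n\rho^n$ with all $f_n\ge0$, and $f_n\ge cn^{-5/2}$ for even $n\ge2$.

Every entrywise power of $\Sigma_{l-1}$ is positive semidefinite. For $n\ge2\eta^{-2}\log(2B)$, the off-diagonal entries of the $n$th power are at most $1/(2B)$ in absolute value, so that power is at least $I/2$. Summing over $n$ gives $\mathbb E\hat\Sigma\succeq\lambda_0I$ with $\lambda_0=c\eta^3\Lambda^{-3/2}$.

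Discard the summands with $\|z_j\|_\infty^2>C\Lambda$. By Cauchy–Schwarz, this changes the mean by at most $\lambda_0/2$ in norm. The remaining summands have norm at most $CB\Lambda/m$, so Fact A.1 gives $\hat\Sigma\succeq\lambda_0I/4$. Normalizing the diagonal loses at most a factor of two.

**Parts (ii) and (iii).** A neuron is active on $x_k$ and inactive on $x_i$ with probability $\arccos(\rho)/(2\pi)\ge\eta/(2\pi)$. A Chernoff bound gives (ii).

A neuron of layer $L$ is active on $x_i$ with probability $1/2$. Since $L\ge2$, (A.1) shows that it distinguishes $x_i$ from $x_k$ with probability at most $\frac12-\frac{\eta^3}{20\pi}$. Hoeffding's inequality gives (iii).

**Part (iv).** Fix a sample and drop its index. Hoeffding's inequality and the condition on $a$ give $\|a\|^2/4\le\|\psi^L\|^2\le\|a\|^2$, except with probability $e^{-\sqrt m/8}$.

For $l<L$, condition on $z^{l+1}$ and on all weights except $W_{l+1}$. Homogeneity gives $z^{l+1}\cdot\psi^{l+1}=f(x)$, so in conditional distribution
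$$\psi^l=\frac{f(x)}{\|h^l\|^2}h^l+\sqrt{\frac2m}\,\|\psi^{l+1}\|\Big(\operatorname{diag}(s^l)-\frac{h^l(h^l)^\top}{\|h^l\|^2}\Big)\zeta,\qquad\zeta\sim\mathcal N(0,I).$$
The matrix in parentheses is a projection of rank $\|s^l\|_1-1$ that annihilates $h^l$. Binomial and chi-square tail bounds give
$$\|\psi^l\|^2=f(x)^2/\|h^l\|^2+(1+\epsilon_l)\|\psi^{l+1}\|^2,\qquad|\epsilon_l|\le1/(2L).$$
The first term lies in $[0,4\|a\|^2]$. Iterating proves (iv). ∎

### A.3 Descent Through the Layers

Let $P_l$ be the orthogonal projection onto $\operatorname{span}\{h_i^l\}$. Let $\mathcal F_l$ be generated by $W_{l+1}P_l$ and all the other weight matrices. The forward pass, the residuals and the vectors $\psi_i^{l+1}$ are $\mathcal F_l$-measurable. Given $\mathcal F_l$, the matrix $W_{l+1}(I-P_l)$ is distributed as a fresh copy of $W_{l+1}$ times $I-P_l$.

*Proof of Proposition 5.6.* Let $\Psi_l$ have columns $\psi_i^l$. Rich patterns span $\mathbb R^B$, so $\Psi_L$ has rank $B$. Suppose $\Psi_{l+1}$ has rank $B$, and condition on $\mathcal F_l$. Then $\Xi=W_{l+1}^\top\Psi_{l+1}$ is Gaussian with covariance
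$$\tfrac2m(I-P_l)\otimes\Psi_{l+1}^\top\Psi_{l+1}.$$

Choose a set $S_0$ of $B$ neurons on which the $h_k^l$ are independent, and fix $i$. By Proposition 5.5(ii), there are distinct neurons $j_k\notin S_0$, one for each $k\ne i$, such that $j_k$ is active on $x_k$ and inactive on $x_i$. Let $S$ be the set of these neurons.

No nonzero vector in the range of $P_l$ is supported on $S$, because it would vanish on $S_0$. So the $S\times S$ block of $I-P_l$ is positive definite, and the entries of $\Xi$ in the rows $S$ have a joint density.

Consider the minor of $\Psi_l$ with rows $S$ and columns $k\ne i$. It is a polynomial in these entries and contains the monomial $\prod_{k\ne i}\Xi_{j_k,k}$. It is therefore almost surely nonzero. Since $\psi_i^l$ vanishes on $S$, any combination $\sum_kv_k\psi_k^l$ that vanishes on $S$ has $v_k=0$ for all $k\ne i$.

This proves the second assertion. Applying it to the zero vector, for two values of $i$, shows that $\Psi_l$ has rank $B$ and completes the induction. ∎

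### A.4 Regression at the First Layer

In this subsection, $t_j$ denotes the pattern of first-layer neuron $j$.

**Lemma A.5.** *Let $t=(\mathbf 1\{w\cdot x_k>0\})_k$ with $w\sim\mathcal N(0,I)$, and let $q(t)=\sum_{k\le n}c_{kn}t_kt_n$. Then*
$$c_{kn}^2\le CB^2\pi_3^{-3}\,\mathbb Eq^2\quad(k<n),\qquad c_{kk}^2\le CB^4\pi_3^{-3}\,\mathbb Eq^2.$$

*Proof.* Set $c_{nk}=c_{kn}$ and fix $k\ne n$. Split $w=w_\parallel+w_\perp$ along $\operatorname{span}(x_k,x_n)$, and put $\varrho=\pi_3/(2B)$. Every other input is at distance at least $\pi_3$ from this plane. So with probability at least $1/2$, we have $|w_\perp\cdot x_p|>\varrho$ for all $p\ne k,n$.

For such a $w_\perp$, the bits $t_p$ with $p\ne k,n$ are constant on the disc $\|w_\parallel\|\le\varrho$. The bits $(t_k,t_n)$ cut this disc into four sectors. Each has angle at least $\pi_3$, and hence Gaussian mass at least $c\pi_3\varrho^2$.

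Let $q_{00},q_{01},q_{10},q_{11}$ be the values of $q$ on the sectors. Averaging over $w_\perp$ shows that, for some such $w_\perp$,
$$\textstyle\sum_{u,v} q_{uv}^2\le D^2:=CB^2\pi_3^{-3}\,\mathbb Eq^2.$$
Since $c_{kn}=q_{11}-q_{10}-q_{01}+q_{00}$, we get $|c_{kn}|\le2D$ for every pair. Then $q_{10}-q_{00}=c_{kk}+\sum_{p\ne k,n}c_{kp}t_p$ gives $|c_{kk}|\le2BD$. ∎

*Proof of Proposition 5.7.* We may assume $m\ge CB^7\pi_3^{-3}\Lambda$, since otherwise the claimed error bound exceeds $2$.

**The regression weights.** The feature vector $(t_kt_n)_{k\le n}$ has squared norm at most $B^2$. By Lemma A.5, its second-moment matrix is at least $c\pi_3^3B^{-5}I$. Apply Fact A.1 to the whitened features. With probability at least $1-\delta/4$,
$$\textstyle\sum_jq(t_j)^2\ge\frac m2\,\mathbb Eq^2\quad\text{for all }q.$$
By the lemma, the linear functional $(q(t_j))_j\mapsto c_{ii}$ is then well defined and has norm at most $CB^2/\sqrt{\pi_3^3m}$. Its representing vector solves the system in Step 4, so
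$$\|\alpha\|\le CB^2/\sqrt{\pi_3^3m}. \tag{A.2}$$

**Decoupling.** Condition on $\mathcal F_1$, which fixes $\alpha$ and $\Pi$. Let $\tilde W$ be an independent copy of $W_2$, and set
$$W'=W_2(I-P_1)+\tilde WP_1,\qquad G'=\sum_ir_i\,(s_i^1\circ W'^\top\psi_i^2)\,x_i^\top.$$
The columns of $G_1-G'$ lie in $\operatorname{span}\{s_i^1\circ h_k^1\}$, so $(I-\Pi)G_1=(I-\Pi)G'$.

Conditionally, $W'$ has independent $\mathcal N(0,2/m)$ entries. The rows $\gamma_j'$ of $G'$ are therefore independent centered Gaussian vectors with covariances
$$Q_j=\sum_{k,n}t_{jk}t_{jn}K_{kn}x_kx_n^\top,\qquad K_{kn}=\frac2m r_kr_n\,\psi_k^2\cdot\psi_n^2.$$
We have $\sum_j\alpha_jQ_j=K_{ii}x_ix_i^\top$ and $\operatorname{tr}Q_j\le U:=B^2\max_kK_{kk}$.

**The error.** Independence and $\mathbb E\|\gamma_j'\|^4\le3U^2$ give
$$\mathbb E\Big\|\sum_j\alpha_j(\gamma_j'\gamma_j'^\top-Q_j)\Big\|_F\le\sqrt3\,U\|\alpha\|.$$
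Next, $\gamma_j'-\bar\gamma_j=\sum_p\Pi_{jp}\gamma_p'$ has second moment at most $U\sum_p\Pi_{jp}^2=U\Pi_{jj}$. Hence
$$\mathbb E\|\bar\gamma_j\bar\gamma_j^\top-\gamma_j'\gamma_j'^\top\|_F\le3U\sqrt{\Pi_{jj}}.$$
Since $\operatorname{tr}\Pi\le B^2$, Cauchy–Schwarz yields $\mathbb E\|M_i-K_{ii}x_ix_i^\top\|_F\le4BU\|\alpha\|$.

By Facts A.3 and A.4, with probability at least $1-\delta/4$, for all $i$,
$$\min_\pm\|\hat x_i\pm x_i\|\le C\Lambda B^3\|\alpha\|\,\frac{\max_kK_{kk}}{K_{ii}}.$$
Proposition 5.5(iv) bounds the last ratio by $72L\kappa^2$; its failure probability is absorbed by enlarging the constants. Substituting (A.2) finishes the proof. ∎

### A.5 Proof for Two-layer Neural Networks

*Proof of Theorem 5.2.* Put $R=\sum_ir_i$ and $g=g_{\nu^*}$. The measure $\nu^*$ is feasible in (4.2), since
$$m\gamma_j\cdot w=\sum_ir_it_{ji}\,w\cdot x_i\le g(w),$$
with equality at $w=w_j$. A minimizer exists by weak compactness. Write $\hat g=g_{\hat\nu}$, and let $\mathbb E$ denote expectation over a fresh Gaussian $w$.

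**Estimating $g$.** Feasibility gives $\hat g(w_j)\ge g(w_j)$ for every $j$. Optimality gives $\mathbb E\hat g\le\mathbb Eg$, because $\mathbb Eg_\nu=|\nu|/\sqrt{2\pi}$. Therefore
$$\mathbb E|\hat g-g|\le2\,\mathbb E(g-\hat g)_+\le2RZ,\qquad Z=\sup_\phi\Big(\mathbb E\phi-\frac1m\sum_j\phi(w_j)\Big),$$
where $\phi$ ranges over the functions $(g_\nu-g_{\nu'})_+$ with $|\nu|,|\nu'|\le1$.

These $g_\nu$ lie in the closed convex hull of the functions $\sigma(w\cdot x)$ with $\|x\|\le1$. By contraction, their Rademacher complexity is at most $\sqrt{d/m}$. Symmetrization and a second contraction bound the mean of $Z$ by $4\sqrt{d/m}$. Moreover, $Z$ is $2/\sqrt m$-Lipschitz in $W_1$. By Gaussian concentration, with probability at least $1-\delta$,
$$\sqrt{2\pi}\,\omega^2\,\mathbb E|\hat g-g|\le C\omega^2R\sqrt{\frac{d+\log(1/\delta)}m}\le\frac{\beta R}{16}.$$
Consequently $|\Phi_{\hat\nu}-\Phi_{\nu^*}|\le\beta R/16$ everywhere, and $R/2\le|\hat\nu|\le R$.

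**Locating the inputs.** Integrating out the part of $w$ orthogonal to $x_i$ gives $\Phi_{\nu^*}(u)=\sum_ir_ik(u\cdot x_i)$, where
$$k(\rho)=\omega^2A(\omega\rho)\,e^{-\omega^2(1-\rho^2)/2},\qquad A(t)=-\int_0^\infty se^{-s^2/2}\cos(ts)\,ds.$$
We have $|A|\le1$, and two integrations by parts show that $t^2A(t)\to1$ as $|t|\to\infty$. For our choice of $\omega$, it follows that $k(\pm1)\ge3/4$ and that $k(\rho)\ge0$ when $|\rho|\ge1/2$.

If $u$ is at distance at least $\varepsilon$ from $\pm x_i$, then $1-(u\cdot x_i)^2\ge\varepsilon^2/2$. In that case $|k(u\cdot x_i)|\le\omega^2e^{-\omega^2\varepsilon^2/4}\le\beta/8$. Otherwise $|u\cdot x_i|\ge1/2$, and the term is nonnegative. Thus
$$\Phi_{\nu^*}(\pm x_i)\ge\frac{5\beta R}8,\qquad\Phi_{\nu^*}(u)\le\frac{\beta R}8\quad\text{if }\min_{i,\pm}\|u\pm x_i\|\ge\varepsilon. \tag{A.3}$$
The threshold $\beta|\hat\nu|/2$ lies in $[\beta R/4,\beta R/2]$. It separates the two cases even after an error of $\beta R/16$. ∎

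### A.6 Proof for Noisy Gradients

*Proof of Theorem 5.3.* The first batch is
$$x_i=\tfrac1{\sqrt2}\big(\cos\tfrac{2\pi i}B,\ \sin\tfrac{2\pi i}B,\ 1\big),\qquad 1\le i\le B.$$
The second is its rotation by $\pi/B$ about the third axis. Their separation is at least $\sqrt2\sin(\pi/(2B))\ge1/B$.

Since $f\ge0$ and the labels are $-1$, every residual equals $1/B$. The observations are therefore independent noisy copies of $(g(w),\nabla g(w))$, where $g=g_{\nu^*}$ and $w\sim\mathcal N(0,I_3)$.

**Part (a).** Choose $\omega$ as in Theorem 5.2 with $\beta=\varepsilon=1/B$. Let $\tilde g_j$ be the noisy value of $g(w_j)$. The statistic
$$-\frac{\sqrt{2\pi}\,\omega^2}m\sum_j\tilde g_j\cos(\omega\,x_1\cdot w_j)$$
has mean $\Phi_{\nu^*}(x_1)$ and variance at most $2\pi\omega^4(1+\tau^2)/m$. By (A.3), its means under the two batches differ by at least $1/(2B)$. Chebyshev's inequality proves (a).

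**Part (b).** We match moments, as in lower bounds for multi-reference alignment (Bandeira et al., 2020). Rotating $w$ by $2\pi/B$ about the third axis preserves its law and $g(w)$, and rotates $\nabla g(w)$.

The law of a noiseless observation is thus a mixture of laws of the following kind. The values $g$ and $\partial_3g$ are fixed, and $(\partial_1g,\partial_2g)$ is uniform on the vertices of a centered regular $B$-gon of radius at most one. The second batch gives the same mixture with each polygon rotated by $\pi/B$.

Let $v$ and $v'$ be uniform on the vertices of two corresponding polygons. Their moments of order less than $B$ agree. Let $\ell$ and $\ell'$ be the densities of their noisy versions relative to $\mathcal N(0,\tau^2I_2)$. The relative densities of the shifts by $u$ and $u'$ have $L^2$ inner product $e^{u\cdot u'/\tau^2}$. Expanding this exponential gives
$$\|\ell-\ell'\|_{L^2}^2=\sum_{n\ge B}\frac{\|\mathbb Ev^{\otimes n}-\mathbb Ev'^{\otimes n}\|_F^2}{n!\,\tau^{2n}}\le4\sum_{n\ge B}\Big(\frac e{B\tau^2}\Big)^n\le8\cdot4^{-B}.$$
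The total variation distance is at most $\frac12\|\ell-\ell'\|_{L^2}\le2^{1-B}$. Mixing, and adding noise to the other coordinates, cannot increase it. Summing over the $m$ independent neurons proves (b). ∎
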